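# MONOTONE POLICY ITERATION WITH LOGARITHMIC DEPENDENCE ON THE HORIZON FOR DOUBLY MONOTONE CONVEX CONTROL OF A SCALAR STATE

Claude

*Autonomous unpublished manuscript*

This paper concerns discounted Markov control processes in which one real variable is controlled in an arbitrary Markov environment. The cost is convex and satisfies two cross-difference inequalities, which make both the control and the post-decision level monotone in the state. The dynamics are increasing, and they are either affine or, under a monotonicity condition on the cost, convex.

For such models a policy iteration algorithm is given that visits only monotone policies. Given a priori bounds, each improvement multiplies the error bound on the marginal value by 3/4, whatever the discount factor α. In particular, put H = 1/(1−α), and suppose that the dynamics are nonexpansive, the value function is L-Lipschitz, and an optimal control is known to lie in a range of length D. Then O(log H · log(LDH/ε)) linear equations yield an ε-optimal monotone policy. Each equation evaluates a monotone policy with a modified cost and a state-dependent discount. No smoothness, strong convexity or mixing is required. On a model of the same class, Howard's algorithm started from the myopic policy needs more than H/16 evaluations, although all the policies it visits in that time are monotone.

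*Keywords:* monotone optimal policy, policy iteration, Markov control process, marginal value, discounted cost, average cost

*AMS Subject Classification:* 90C40, 93E20, 90C39

## 1. INTRODUCTION

The article has a static part and a dynamic part.

The static part deals with the problem

$$V(x)=\min_y\,[c(x,y)+W(y)],\qquad x\in X\subset\mathbb R, \tag{1}$$

where $c$ and $W$ are convex. The cost $c$ is *doubly monotone*, which means that it satisfies two inequalities that make the minimizer $y$ increase with $x$ and the control $y-x$ decrease with $x$.

Suppose that (1) is solved with a wrong function in place of $W$. It is shown that the error in the slope of $V$ is a fraction, between 0 and 1, of the error in the slope assigned to $W$ at the computed minimizer (Theorem 3.1). In a dynamic problem the errors therefore solve a linear equation with an unknown damping coefficient. It is then shown that, without knowing this coefficient, the uncertainty about the solution can be reduced by a fixed factor with logarithmically many linear equations (Theorem 3.2).

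The dynamic part applies these facts to Markov control processes (MCPs). Flores-Hernández and Montes-de-Oca [9] gave convexity and superadditivity conditions under which an MCP on the real line has a monotone optimal policy. They ended with the problem of using monotonicity to speed up policy iteration on uncountable spaces.

With $H=1/(1-\alpha)$, the contraction estimate for policy iteration gives $O(H\log(1/\varepsilon))$ policy evaluations. For doubly monotone convex models the factor $H$ is replaced here by $\log H$. Specifically, suppose that the dynamics are nonexpansive, the value function is $L$-Lipschitz, and an optimal control lies in a known range of length $D$. Then at most

$$21\,\log(5H)\,\log\frac{2LDH}{\varepsilon}$$

evaluations give a monotone policy that is $\varepsilon$-optimal from every state (Corollary 4.1). An evaluation is a linear equation for the marginal cost of one monotone policy, with a cost and a state-dependent discount chosen by the algorithm.

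The weighted version, Theorem 4.1, admits unbounded slopes and unbounded optimal controls. It covers the four MCP examples of [9], the linear regulator being taken with state coefficient at most one. A change of algorithm is needed, because Howard's method can take more than $H/16$ iterations in this class while visiting only monotone policies (Theorem 4.2).

For finite models, algorithms that exploit monotonicity are given by Puterman [15, Section 6.11] and by Mattila et al. [14]. Flores-Hernández [8] treats transition laws that do not depend on the current state. The general bounds for Howard's algorithm in [17], and the global bound for entropy-regularized policy iteration in [3], grow at least linearly with $H$. The superlinear rates in [3, 13, 16] are local. For interior point methods, the bounds on the number of linear systems grow with the number of states [12] or of scenarios [4]. To the author's knowledge, no global bound that is polylogarithmic in $H$ and independent of the size of the state space was available for the present class.

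Several ingredients have antecedents.

- Lemma 2.1 is Topkis' argument [19], in the form used for $L^\natural$-convex inventory models by Zipkin [20].
- Iteration on first-order conditions is familiar in economics [6].
- In two-sided singular control, the marginal value solves a stopping game [18]. Here a sequence of auxiliary stopping games is used to bisect the marginal value at all states at once. A static analogue is Hochbaum's threshold method [11].
- Exponential penalties occur in randomized stopping [7], and Newton's method for exponential nonlinearities is analyzed in the supremum norm in [5].

Section 2 contains the preliminaries, and Section 3 the static results. Section 4 presents the algorithm and states the main theorems. Section 5 gives examples, and Section 6 completes the proofs. The average cost is discussed in Section 7, and Section 8 concludes.

## 2. PRELIMINARIES

### 2.1. Terminology and results on monotone minimizers

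"Increasing" and "decreasing" are meant in the weak sense, and $\|\cdot\|$ is the supremum norm. Throughout, $X\subset\mathbb R$ is an interval without a greatest element, so that right derivatives make sense at all its points.

A function $G:X\times\mathbb R\to\mathbb R\cup\{+\infty\}$ is *doubly monotone* if, for all $x<x+h$ in $X$ and all $y\le y'$,

$$G(x,y)+G(x+h,y')\le G(x,y')+G(x+h,y), \tag{2}$$

$$G(x,y')+G(x+h,y+h)\le G(x,y)+G(x+h,y'+h). \tag{3}$$

Inequality (2) is subadditivity in $(x,y)$. Inequality (3) is superadditivity in $(x,a)$, where $a=y-x$. The value $+\infty$ represents constraints.

Sums of doubly monotone functions are doubly monotone. The basic example is

$$G(x,y)=c_1(x)+c_2(y-x)+c_3(y), \tag{4}$$

with $c_2$ and $c_3$ convex and possibly infinite. Indeed, $c_2$ satisfies (2) by convexity and (3) with equality, and for $c_3$ the roles are exchanged.

**Lemma 2.1.** Let $G$ be doubly monotone.

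a) Suppose that $y$ minimizes $G(x,\cdot)$ with a finite value, and that $G(x+h,\cdot)$ is lower semicontinuous (l.s.c.). Then $G(x+h,\cdot)$ has a minimizer in $[y,y+h]$.

b) Let $B(x)=[b^-(x),b^+(x)]$, where $b^\pm$ are increasing and 1-Lipschitz. Suppose that, for each $x$, the function $G(x,\cdot)$ has a greatest minimizer $f(x)$ on $B(x)$, with a finite value. Then $f(x)$ is increasing and $f(x)-x$ is decreasing.

Proof. a) If $y'<y$, then (2) and the optimality of $y$ give $G(x+h,y)\le G(x+h,y')$. If $y'>y+h$, then (3), applied to $y\le y'-h$, gives $G(x+h,y+h)\le G(x+h,y')$. The minimum over $[y,y+h]$ is attained by lower semicontinuity.

b) The function equal to $0$ for $y\in B(x)$ and to $+\infty$ otherwise satisfies (2), because $b^\pm$ increase. It satisfies (3), because $b^\pm(x)-x$ decrease. Add it to $G$.

If $f(x+h)<f(x)$, then (2) shows that $f(x)$ is a minimizer at $x+h$. If $f(x+h)>f(x)+h$, then (3) shows that $f(x+h)-h$ is a minimizer at $x$. Both conclusions contradict the maximality of $f$. □

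**Lemma 2.2.** (A consequence of Brown and Purves [2], Corollary 1.) Let a Borel function of $(s,y)$ be l.s.c. in $y$ on a compact interval whose endpoints are Borel functions of $s$. Then its minimum and its greatest minimizer on that interval are Borel functions of $s$.

The second assertion follows from the first by comparing the minimum over the interval with the minimum over its intersection with $[r,\infty)$, for $r\in\mathbb R$.

### 2.2. Markov control processes

The state is $s=(x,i)\in X\times I$. Here $x$ is the controlled level, and the *environment* $i$ belongs to a Borel space $I$, which may be a single point.

At state $s$ the controller chooses a *post-decision level* $y$ in an interval $Y$ and pays $c(s,y)=c(x,y,i)\in[0,+\infty]$. The choice is admissible when the cost is finite, and every state has an admissible choice. Put $c=+\infty$ for $y\notin Y$. The next state is

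$$s'(y)=\big(F(y,i,\xi),\ \Gamma(i,\xi)\big), \tag{5}$$

where the disturbances $\xi_0,\xi_1,\dots$ are independent copies of $\xi$. The functions $c$, $F$ and $\Gamma$ are Borel. The function $F(\cdot,i,\xi)$ is defined on $\mathbb R$ and maps $Y$ into $X$.

Policies are defined as in [10], and a stationary policy is identified with a Borel function $y=f(s)$. For $\alpha\in(0,1)$, let $H=1/(1-\alpha)$ and

$$V(\pi,s)=\mathrm E^\pi_s\sum_{t=0}^\infty\alpha^tc(s_t,y_t),\qquad V^*(s)=\inf_\pi V(\pi,s).$$

A stationary policy is called *monotone* if, for each $i$, the level $f(x,i)$ increases with $x$ and the control $f(x,i)-x$ decreases with $x$.

## 3. MARGINAL VALUES AND THEIR APPROXIMATION

### 3.1. Marginal values of doubly monotone problems

In this subsection $c:X\times\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex, doubly monotone, and infinite for $y\notin Y$. Each $c(x,\cdot)$ is l.s.c. and finite somewhere. Define

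$$C(x,\lambda)=\inf_y\,[c(x,y)+\lambda y],\qquad \Lambda(x,y)=\{\lambda\in\mathbb R: y\text{ attains this infimum}\}.$$

Let $c^-(y)$ and $c^+(y)$ be the left and right derivatives of $c(x,\cdot)$ at a point $y$ where it is finite. They may be infinite. Then

$$\Lambda(x,y)=[-c^+(y),-c^-(y)]\cap\mathbb R .$$

These intervals move downwards as $y$ increases, and their union $\Lambda(x)$ is an interval.

If $\lambda\in\Lambda(x)$, then Lemma 2.1 a shows that the convex function $C(\cdot,\lambda)$ is finite on $X\cap[x,\infty)$. Denote its right derivative at $x$ by $\theta(x,\lambda)\in[-\infty,\infty)$. Note that $\theta$ depends only on the one-stage cost.

**Lemma 3.1.** For $\lambda\le\lambda'$ in $\Lambda(x)$,

$$\theta(x,\lambda)\le\theta(x,\lambda')\le\theta(x,\lambda)+\lambda'-\lambda .$$

Proof. For $\sigma\in[\lambda,\lambda']$, choose a point $y(\sigma)$ attaining $C(x,\sigma)$. By Lemma 2.1 a, some $y_h(\sigma)\in[y(\sigma),y(\sigma)+h]$ attains $C(x+h,\sigma)$. These points are supergradients of the concave functions $C(x,\cdot)$ and $C(x+h,\cdot)$. Hence

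$$[C(x+h,\lambda')-C(x,\lambda')]-[C(x+h,\lambda)-C(x,\lambda)]=\int_\lambda^{\lambda'}[y_h(\sigma)-y(\sigma)]\,d\sigma .$$

The integral lies in $[0,h(\lambda'-\lambda)]$. Divide by $h$ and let $h\downarrow0$. □

Now let $w:Y\to\mathbb R$ be increasing and right-continuous, let $W$ be a primitive of $w$, and put $V(x)=\inf_y[c(x,y)+W(y)]$. Fix $x$. Suppose that the infimum at $x$ is attained at $y^*$, and that the right derivative $v$ of $V$ at $x$ is finite.

**Lemma 3.2.** The interval $\Lambda(x,y^*)$ is nonempty. Its point $\lambda^*$ nearest to $w(y^*)$ satisfies

$$\lambda^*\le w(y^*),\qquad w(y)\le\lambda^*\ \text{ for all }y<y^*\text{ in }Y, \tag{6}$$

and $v=\theta(x,\lambda^*)$.

Proof. Optimality gives $-c^+(y^*)\le w(y^*)$, and $w(y)\le-c^-(y^*)$ for $y<y^*$. Thus $\lambda^*=\min\{w(y^*),-c^-(y^*)\}$ is real, it is the nearest point, and (6) holds.

By (6), $W(y)\ge W(y^*)+\lambda^*(y-y^*)$ on $Y$. Therefore

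$$V(x+h)-V(x)\ge C(x+h,\lambda^*)-C(x,\lambda^*),$$

and so $v\ge\theta(x,\lambda^*)$. For the reverse inequality there are two cases.

Suppose that $\lambda^*=w(y^*)$. Take $y_h\in[y^*,y^*+h]$ attaining $C(x+h,\lambda^*)$. Then

$$V(x+h)-V(x)\le C(x+h,\lambda^*)-C(x,\lambda^*)+\int_{y^*}^{y_h}[w(y)-w(y^*)]\,dy .$$

The integral is $o(h)$ by right-continuity, so $v\le\theta(x,\lambda^*)$.

Suppose instead that $\lambda^*=-c^-(y^*)$. Then $y^*$ is not the left endpoint of the domain of $c(x,\cdot)$. Take an interior point $y<y^*$ of that domain, and take $\lambda\in\Lambda(x,y)$. For small $h>0$, some $y_h\le y+h\le y^*$ attains $C(x+h,\lambda)$. By (2),

$$\begin{aligned}V(x+h)-V(x)&\le c(x+h,y^*)-c(x,y^*)\\&\le c(x+h,y_h)-c(x,y_h)\\&\le C(x+h,\lambda)-C(x,\lambda).\end{aligned}$$

Hence $v\le\theta(x,\lambda)$. As $y\uparrow y^*$, the number $\lambda$ tends to $-c^-(y^*)=\lambda^*$, and Lemma 3.1 completes the proof. □

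The next result describes what is learned by solving the problem with a wrong slope $\tilde w$.

**Theorem 3.1.** In the setting of Lemma 3.2, let $\tilde w:Y\to\mathbb R$ be increasing and right-continuous, with primitive $\tilde W$. Let $B\subset Y$ be a compact interval containing $y^*$, and let $y$ minimize $c(x,\cdot)+\tilde W$ on $B$. Then $\Lambda(x,y)$ is nonempty. If $\lambda$ is its point nearest to $\tilde w(y)$, then

a) $v-\theta(x,\lambda)$ lies between $0$ and $w(y)-\lambda$;

b) $|v-\theta(x,\lambda)|\le\sup_B|w-\tilde w|$.

Proof. By Lemmas 3.1 and 3.2, $v-\theta(x,\lambda)$ lies between $0$ and $\lambda^*-\lambda$. So it suffices to show that $\lambda$ exists, that $\lambda^*$ lies between $\lambda$ and $w(y)$, and that $|\lambda^*-\lambda|\le\sup_B|w-\tilde w|$.

If $y=y^*$, then $\lambda^*$ and $\lambda$ are the projections of $w(y)$ and $\tilde w(y)$ on the same nonempty closed interval. The assertions follow.

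If $y<y^*$, then $c^+(y)<\infty$, and optimality on $B$ gives $-c^+(y)\le\tilde w(y)$. Thus $\lambda$ exists and $\lambda\le\tilde w(y)$. With (6) and the ordering of the intervals $\Lambda(x,\cdot)$, this gives

$$w(y)\le\lambda^*\le\lambda\le\tilde w(y).$$

If $y>y^*$, then $c^-(y)>-\infty$, and optimality on $B$ gives $-c^-(y)\ge\tilde w(y^*)$. Thus $\lambda$ exists and $\lambda\ge\min\{\tilde w(y),-c^-(y)\}\ge\tilde w(y^*)$. Hence

$$\tilde w(y^*)\le\lambda\le\lambda^*\le w(y^*)\le w(y).$$

Each of the two chains implies the assertions. □

### 3.2. Linear equations with unknown damping

Let $P$ be a linear operator on the bounded measurable functions on some measurable space, with $\|P\|\le\rho<1$. Let $g$ be a known real measurable function. Consider an unknown measurable function $e$ about which only the following is given:

$$\|e\|\le1,\qquad e(s)\text{ lies between }0\text{ and }g(s)+Pe(s)\text{ for every }s. \tag{7}$$

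The idea is to solve $z=g+Pz$ with $z$ confined between two walls at $\pm1/2$. This is the equation of a stopping game. The following procedure replaces the walls by a hyperbolic sine and solves the resulting equation by Newton steps.

**Procedure S$(P,g,\rho)$.** Put

$$\ell=\log\frac5{1-\rho},\qquad \bar g=\max\{-2,\min\{g,2\}\},\qquad J=\lceil3\log\sinh2\ell\rceil,$$

$$\mu_j=\frac{9\ell}{\sinh2\ell}\,\exp\frac{J-j}3\qquad(0\le j\le J).$$

Start from $u_{-1}=0$. For $j=0,\dots,J$, define

$$\beta_j=\frac1{1+\mu_j\cosh u_{j-1}},\qquad b_j=\beta_j\big[3\ell\bar g+\mu_j(u_{j-1}\cosh u_{j-1}-\sinh u_{j-1})\big].$$

Let $u_j$ be any measurable function within $1/20$, in the supremum norm, of the bounded solution of

$$u=b_j+\beta_jPu. \tag{8}$$

Return $z=u_J/(3\ell)$.

**Theorem 3.2.** Procedure S uses at most $6\log(5/(1-\rho))$ equations of the form (8). Its output satisfies $\|z-e\|\le3/4$ for every function $e$ that satisfies (7).

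Proof. The number of equations is $J+1\le6\ell-3\log2+2\le6\ell$.

The following maximum principle will be used. If $u$ is bounded, $\kappa\ge0$ is a function and $M\ge0$, then

$$|(1+\kappa)u-Pu|\le\kappa M\quad\Longrightarrow\quad\|u\|\le M. \tag{9}$$

Indeed, $|u|\le(\rho\|u\|+\kappa M)/(1+\kappa)\le\max\{\rho\|u\|,M\}$ at every point.

For $\mu>0$, the inverse of $t\mapsto t+\mu\sinh t$ is 1-Lipschitz. By the contraction principle, there is a unique bounded measurable solution $U_\mu$ of

$$U+\mu\sinh U=3\ell\bar g+PU. \tag{10}$$

*Step 1: the starting point.* Apply (9) to $U_{\mu_0}$ with $\kappa=\mu_0\sinh(U_{\mu_0})/U_{\mu_0}$, the quotient being $1$ at zero. Since $\kappa\ge\mu_0\ge9\ell$ and $|3\ell\bar g|\le6\ell$, it follows that $\|U_{\mu_0}\|\le2/3$.

*Step 2: the solution moves slowly.* Let $\eta=|\log(\mu/\mu')|$ and $\Delta=U_\mu-U_{\mu'}$. For every real $t$,

$$\sinh(t+\eta)\ge\sinh t\cosh\eta+|\sinh t|\sinh\eta\ge\exp(\pm\eta)\sinh t .$$

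So at a point where $\Delta\ge\eta$, one has $\mu\sinh U_\mu\ge\mu'\sinh U_{\mu'}$, and (10) gives $\Delta\le P\Delta\le\rho\|\Delta\|$. Points where $\Delta\le-\eta$ are symmetric. Hence $\|\Delta\|\le\max\{\eta,\rho\|\Delta\|\}$, that is, $\|\Delta\|\le\eta$. In particular,

$$\|U_{\mu_j}-U_{\mu_{j+1}}\|\le1/3 .$$

*Step 3: one equation per value of $\mu$ suffices.* Write $U=U_{\mu_j}$ and $\delta=U-u_{j-1}$, and suppose that $\|\delta\|\le2/3$. Let $u$ be the exact solution of (8), and put $\kappa=\mu_j\cosh u_{j-1}$. Then (8) and (10) give

$$\begin{aligned}(1+\kappa)(u-U)-P(u-U)&=\mu_j[\sinh U-\sinh u_{j-1}-\delta\cosh u_{j-1}]\\&=\mu_j[(\cosh\delta-1)\sinh u_{j-1}+(\sinh\delta-\delta)\cosh u_{j-1}].\end{aligned}$$

The absolute value of the right side is at most $\kappa(\exp|\delta|-1-|\delta|)\le0.282\,\kappa$. By (9),

$$\|u_j-U_{\mu_j}\|\le0.282+0.05<1/3 .$$

Steps 1 and 2 now give this inequality for all $j$ by induction. For $Z=U_{\mu_J}/(3\ell)$, it follows that

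$$\|z-Z\|\le\frac1{9\ell}<\frac1{12}. \tag{11}$$

*Step 4: comparison with $e$.* The function $Z$ satisfies $Z+\varphi(Z)=\bar g+PZ$, where

$$\varphi(t)=\frac{3\sinh(3\ell t)}{\sinh2\ell},\qquad\varphi(2/3)=3,\qquad\varphi(1/3)=\frac3{2\cosh\ell}\le\frac35(1-\rho).$$

Property (7) remains true with $\bar g$ in place of $g$. For instance, where $g>2$ one has $0\le e\le1\le2+Pe$. Put $d=\bar g+Pe-e$. Then $|d|\le3$ and $de\ge0$. The difference $\Delta=Z-e$ satisfies

$$\Delta=P\Delta+d-\varphi(Z).$$

Consider a point where $\Delta>2/3$.

- If $e\ge0$ there, then $Z>2/3$, and so $d-\varphi(Z)\le0$.
- If $e<0$ there, then $d\le0$ and $Z>-1/3$, and so $d-\varphi(Z)\le\frac35(1-\rho)$.

Points where $\Delta<-2/3$ are symmetric. Therefore

$$\|\Delta\|\le\max\Big\{\frac23,\ \rho\|\Delta\|+\frac35(1-\rho)\Big\},$$

which forces $\|\Delta\|\le2/3$. Together with (11), this gives $\|z-e\|\le3/4$. □

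## 4. MONOTONE POLICY ITERATION FOR DISCOUNTED MCPs

Consider the model of Subsection 2.2, with $\alpha$ fixed.

### 4.1. Assumptions

**Assumption 4.1.** The function $V^*$ is finite and Borel, and it satisfies

$$V^*(s)=\min_y\big[c(s,y)+\alpha\,\mathrm EV^*(s'(y))\big]. \tag{12}$$

It is also the pointwise limit of the value iteration functions started from zero.

This is a standard requirement. It holds under Assumption 4.1 of [9], namely when the cost is l.s.c. and inf-compact, the transition law is strongly continuous, and some policy has finite cost (see [10], Theorem 4.2.3 and Lemma 4.2.8). Equation (12) and the convergence also hold whenever the functions minimized in value iteration have compact sublevel sets in $y$ (see [1], Proposition 9.17).

**Assumption 4.2.** For each $i$, the function $c(\cdot,\cdot,i)$ is convex, doubly monotone, and l.s.c. in $y\in\mathbb R$. Moreover, one of the following two conditions holds.

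**Condition L.** $F$ is affine and increasing in $y$.

**Condition N.** $F$ is convex and increasing in $y$. For all $i$, all $x\le x'$ and all $y'$, there is $y\le y'$ with $c(x,y,i)\le c(x',y',i)$.

Let $F_y$ be the right derivative of $F$ in $y$. For a function $v$ of the state, put

$$Kv(y,i)=\alpha\,\mathrm E\big[F_y(y,i,\xi)\,v(s'(y))\big]. \tag{13}$$

The last assumption lists the a priori information given to the algorithm.

**Assumption 4.3.**

a) For each $s$, a compact interval $B(s)\subset Y$ contains a minimizer of (12). Its endpoints are Borel, and they are increasing and 1-Lipschitz in $x$.

b) There are a number $\rho\in(0,1)$ and a Borel function $\omega>0$, continuous in $x$, such that $K\omega$ is finite on $Y\times I$ and $K\omega(y,i)\le\rho\,\omega(s)$ for $y\in B(s)$.

c) There is $L>0$ such that $|V^*(x',i)-V^*(x,i)|\le L\int_x^{x'}\omega(r,i)\,dr$ for $x\le x'$.

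When $F_y\le1$, part b holds with $\omega=1$ and $\rho=\alpha$. Part c then says that $V^*$ is $L$-Lipschitz in $x$.

Let $|B(s)|$ be the length of $B(s)$, and define

$$R(s)=\sup_f\ \mathrm E^f_s\sum_{t=0}^\infty\alpha^t\,\omega(s_t)\,|B(s_t)|,$$

where $f$ ranges over the stationary policies that choose in $B(\cdot)$.

**Remark 4.1.** The linear conditions C1 and C2 of [9] concern $x_{t+1}=\gamma x_t+\delta a_t+\xi_t$. Put $y=x+\delta a/\gamma$. Then those conditions give (3) and Condition L. Inequality (2) is an additional hypothesis, which prevents the control from overcompensating a change in the state. For $\gamma=\delta=1$ and a smooth cost $c(x,a)$, the two inequalities read $0\le c_{xa}\le c_{aa}$. Models under the nonlinear conditions C3 and C4 of [9] are covered only when they can be put in the form (5) so that the assumptions above hold.

### 4.2. The algorithm

An *evaluation* of a stationary policy $f$ means solving a linear equation

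$$u(s)=b(s)+\beta(s)\,Ku(f(s),i), \tag{14}$$

where $b/\omega$ is bounded and $0\le\beta\le1$. For additive dynamics $F=y+\xi$, the solution is the expected total cost of $f$ with one-stage cost $b$ and discount factor $\alpha\beta(s)$. In general the one-step factor is $\alpha\beta(s)F_y$.

The algorithm updates an estimate $v_k$ of the *marginal value* $v^*$, which is the right derivative of $V^*$ in $x$. Put $v_0=0$ and $\tau_k=L(3/4)^k$. The objects $\Lambda$ and $\theta$ are those of Subsection 3.1 for the cost $c(\cdot,\cdot,i)$. Round $k=0,1,\dots$ has three steps.

**1. Improvement.** Let $w_k=Kv_k$, and let $W_k$ be a primitive of $w_k$ in $y$. Let $f_k(s)$ be the greatest minimizer of $c(s,\cdot)+W_k(\cdot,i)$ on $B(s)$. Let $\lambda_k(s)$ be the point of $\Lambda(x,f_k(s))$ nearest to $w_k(f_k(s),i)$, and put $\theta_k(s)=\theta(x,\lambda_k(s))$.

**2. Evaluation.** Run Procedure S with

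$$Pu(s)=\frac{K(\omega u)(f_k(s),i)}{\omega(s)},\qquad g(s)=\frac{K\theta_k(f_k(s),i)-\lambda_k(s)}{\tau_k\,\omega(s)}. \tag{15}$$

From its output $z$, form $\hat v=\theta_k+\tau_k\omega z$.

**3. Monotone correction.** With $r$ and $r'$ ranging over the rational points of $X$, put

$$m^+(r,i)=\inf_{r'\ge r}(\hat v+\tau_{k+1}\omega)(r',i),\qquad m^-(r,i)=\sup_{r'\le r}(\hat v-\tau_{k+1}\omega)(r',i),$$

$$v_{k+1}(x,i)=\inf_{r>x}\frac{m^+(r,i)+m^-(r,i)}2 .$$

Under Condition N, replace $v_{k+1}$ by its positive part.

After multiplication by $\omega$, each equation (8) in Step 2 is an evaluation of $f_k$. The other operations are one-step expectations, one-variable convex minimization, differentiation and integration, pointwise formulas, and running extrema. As is usual for policy iteration on Borel spaces, the quantity counted is the number of evaluations.

### 4.3. Main results

The proofs are completed in Section 6.

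**Theorem 4.1.** Suppose that Assumptions 4.1, 4.2 and 4.3 hold. Then the algorithm is well defined, and each round uses at most $6\log(5/(1-\rho))$ evaluations. For every $k\ge0$ and every state $s$:

a) $f_k$ is a monotone stationary policy;

b) $|v_k(s)-v^*(s)|\le L(3/4)^k\,\omega(s)$;

c) $V(f_k,s)-V^*(s)\le L(3/4)^k\,R(s)$.

These conclusions allow each equation (8) to be solved only to within $1/20$.

**Corollary 4.1.** Suppose, in addition, that $\omega=1$, $\rho=\alpha$ and $|B(s)|\le D$ for all $s$. Let $0<\varepsilon<LDH$. Then at most

$$21\,\log(5H)\,\log\frac{2LDH}\varepsilon$$

evaluations produce a monotone stationary policy $f$ with $V(f,s)\le V^*(s)+\varepsilon$ for all $s$.

**Theorem 4.2.** There is a model, with data independent of $\alpha$, that satisfies Assumptions 4.1–4.3 and has the following properties for every $H\ge32$.

a) Howard's algorithm, started from the myopic policy, visits only monotone policies during its first $\lfloor H/16\rfloor$ iterations. At the state $\bar x=H/8-1$, each of these policies costs at least $V^*(\bar x)+H^2/64$, while $V^*(\bar x)\le H^2/2$.

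b) For $0<\varepsilon\le1$, the algorithm of Subsection 4.2 gives a policy that is $\varepsilon$-optimal from every $x\le H$ after $O(\log H\cdot\log(H/\varepsilon))$ evaluations.

## 5. EXAMPLES

### 5.1. Examples for Theorem 4.1

**Example 5.1.** *Storage in a random environment.* Let $X=Y=\mathbb R$ and

$$c(x,y,i)=c_1(x,i)+c_2(y-x,i)+c_3(y,i),\qquad F(y,i,\xi)=\gamma(i,\xi)\,y+d(i,\xi),$$

where $0\le\gamma\le1$. The three costs are nonnegative and convex in their first argument. The functions $c_1$ and $c_3$ are Lipschitz in that argument, with constants whose sum is at most $L_0$. The function $c_2(\cdot,i)$ is l.s.c., and its domain is a nonempty subset of $[-D/2,D/2]$. The environment may contain prices, demand forecasts or the time of year.

**Lemma 5.1.** If $V^*$ is finite, then Corollary 4.1 applies to Example 5.1 with $L=L_0H$. Thus the bound on the number of evaluations does not depend on $I$ or on the law of $\xi$.

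Proof. The cost has the form (4), and Condition L holds. Take $B(s)=[x-D/2,x+D/2]$.

Using the same control $y-x$ at two levels shows, by induction, that the value iteration functions are $L_0H$-Lipschitz in $x$. They are Borel by Lemma 2.2, and the functions minimized have compact sublevel sets. Assumptions 4.1 and 4.3 follow. □

**Example 5.2.** *The four MCPs of [9, Section 5].* Under the hypotheses imposed there, these models satisfy Assumption 4.1. In the variable $y$ given below, each cost is convex and has the form (4). In each case $R$ is finite.

a) *Inventory with backlog.* Here $y=x+a\ge x$ and $F=y-\xi$, where $\xi\ge0$ has finite mean. The cost is $\kappa(y-x)+c_3(y)$, where $\kappa\ge0$ and

$$c_3(y)=\hat h\,\mathrm E(y-\xi)^++\hat p\,\mathrm E(\xi-y)^+,\qquad\hat h,\hat p>0 .$$

Take $\omega=1$, $\rho=\alpha$ and $L=H\max\{\hat h,\hat p\}$. Since stock can always be bought, $V^*(x)+\kappa x$ is increasing. Hence the function minimized in (12) increases to the right of any minimizer $\bar y$ of $c_3$. Take $B(x)=[x,\max\{x,\bar y\}]$.

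b) *The linear regulator with $0<\gamma\le1$.* Here $y=x+\delta a/\gamma$, $F=\gamma y+\xi$ and the cost is $qx^2+ra^2$. The noise is centered, with finite positive variance. The value function is $q^*x^2$ plus a constant, with $0\le q^*\le q+r\gamma^2/\delta^2$, and the optimal $y$ lies between $0$ and $x$. Take that interval as $B(x)$, together with

$$\omega(x)=|x|+2H\,\mathrm E|\xi|,\qquad\rho=\frac{1+\alpha}2,\qquad L=2\Big(q+\frac{r\gamma^2}{\delta^2}\Big).$$

For $y\in B(x)$ one has $K\omega(y)\le\alpha\omega(x)+\mathrm E|\xi|\le\rho\,\omega(x)$.

c) *Inventory with capacity $M$.* Here $y=x+a\in[x,M]$, $F=(y-\xi)^+$ and the cost is $\kappa(y-x)+\hat h\,\mathrm E(y-\xi)^+$. Since $\xi>0$ almost surely, the level $M$ is never entered, and one may take $X=[0,M)$ and $Y=[0,M]$. Condition N holds with $y=y'-(x'-x)$. Take $B(x)=[x,M]$, $\omega=1$ and $\rho=\alpha$. Never ordering is optimal in this model, so $L=\hat hH$ is valid.

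d) *The exponential model.* Here $y=x+\exp(-a)$, $F=y+\xi$ and $c_1(x)=\exp x$. The control cost is $c_2(t)=((\log t)^2-1)^+$ on $(0,1]$. Take $B(x)=[x,x+1]$, $\omega(x)=\exp x$ and $\rho=\alpha\,\mathrm E\exp(1+\xi)$. The inequality $\rho<1$ is Assumption 5.4 b of [9]. The induction used in Lemma 5.1 gives $L=1/(1-\rho)$.

### 5.2. An example for Theorem 4.2

**Example 5.3.** *Running down a stock.* There is no environment, and $X=Y=\mathbb R$. Stock can be discarded but not replenished:

$$c(x,y)=|y|\ \text{ for }y\le x,\qquad c(x,y)=+\infty\ \text{ for }y>x,\qquad F=y-\xi .$$

The disturbance is uniform on $[0,1]$. With the control $a=x-y\in[0,\infty)$, this model satisfies Assumptions 4.1 and 4.2 and condition C2 of [9].

Write $f^z(x)=\min\{x,z\}$. These policies are monotone, and $f^0$ is the myopic policy. Let $S_t$ be the sum of the first $t$ disturbances, and put

$$\Phi(y)=\sum_{t=0}^\infty\alpha^t\,\mathrm E|y-S_t| .$$

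Then $\Phi$ is convex and $V(f^z,x)=\Phi(\min\{x,z\})$.

**Lemma 5.2.** Let $H\ge32$ and $\bar x=H/8-1$.

a) The right derivative of $\Phi$ is at most $-H/2$ on $(-\infty,\bar x]$.

b) If $0\le z\le\bar x$, then one step of Howard's algorithm takes $f^z$ to $f^{z'}$ for some $z'\in[z,z+1]$.

Proof. a) For $y\ge0$, the sum $\sum_t\Pr(S_t\le y)$ is the expected first time at which $S_t>y$. By Wald's identity it is at most $2(y+1)$. The right derivative of $\Phi$ at $y$ is therefore

$$\sum_t\alpha^t\,[2\Pr(S_t\le y)-1]\le4(y+1)-H .$$

At $y=\bar x$ the right side equals $-H/2$, and convexity gives the assertion.

b) Howard's step minimizes, over $y\le x$, the function

$$\psi(y)=|y|+\alpha\,\mathrm E\,\Phi(\min\{y-\xi,z\}).$$

By part a, $\Phi(\min\{\cdot,z\})$ is convex, and hence so is $\psi$. On $(-\infty,z]$ the function $\psi$ equals $\Phi$, so it is strictly decreasing there. On $[z+1,\infty)$ it has slope $1$. On $(z,z+1)$ its derivative is $1+\alpha[\Phi(z)-\Phi(y-1)]$, which is strictly increasing.

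Thus $\psi$ has a unique minimizer $z'\in[z,z+1]$, and the improved policy is $f^{z'}$. □

## 6. PROOFS OF THE RESULTS OF SECTION 4

Call a Borel function $v$ of the state *regular* if

- $v/\omega$ is bounded;
- $v$ is increasing and right-continuous in $x$;
- $v\ge0$, in the case of Condition N.

**Lemma 6.1.** Suppose that Assumptions 4.1–4.3 hold.

a) $v^*$ exists, is regular, and satisfies $|v^*|\le L\omega$.

b) If $v$ is regular, then $Kv$ is finite, increasing and right-continuous in $y$.

c) $W^*(y,i)=\alpha\,\mathrm EV^*(s'(y))$ is a primitive of $w^*=Kv^*$ on $Y$.

Proof. a) Under Condition L, composition with $F$, expectation and partial minimization all preserve convexity. So the value iteration functions are convex in $x$.

Under Condition N, the same induction shows that they are convex and increasing in $x$. It uses the convexity and monotonicity of $F$ together with the condition on $c$.

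These properties pass to the limit $V^*$. By Assumption 4.3 c, $V^*$ is continuous in $x$ and $|v^*|\le L\omega$. The right derivative of a continuous convex function is increasing and right-continuous.

b) Under either condition, $y\mapsto F_y(y,i,\xi)\,v(s'(y))$ is increasing and right-continuous. It is integrable for each $y$, because $K\omega$ is finite. On a compact interval it is bounded by its values at the endpoints, so dominated convergence applies.

c) The continuous convex function $y\mapsto V^*(s'(y))$ has right derivative $F_y\,v^*(s'(y))$. Integrate in $y$ and use Fubini's theorem. The function $W^*(\cdot,i)$ is finite at a minimizer of (12), and hence on all of $Y$. □

**Proof of Theorem 4.1.** It will be shown by induction that $v_k$ is regular and

$$|v_k-v^*|\le\tau_k\omega. \tag{16}$$

For $k=0$ this follows from Lemma 6.1 a. Suppose that it holds for some $k$.

*Improvement.* By Lemma 6.1 b, $W_k$ is continuous and convex in $y$. The function $c(s,\cdot)+W_k(\cdot,i)$ is l.s.c. on $B(s)$ and finite at an optimal choice $y^*\in B(s)$. Hence $f_k(s)$ exists and is admissible. Since $c+W_k$ is doubly monotone, Lemmas 2.1 b and 2.2 show that $f_k$ is a monotone stationary policy. This is part a.

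By (16) and Assumption 4.3 b,

$$|w_k(y,i)-w^*(y,i)|\le\tau_k\,\omega(s),\qquad y\in B(s). \tag{17}$$

Apply Theorem 3.1 with $w=w^*(\cdot,i)$ and $\tilde w=w_k(\cdot,i)$, as permitted by (12) and Lemma 6.1. It shows that $\lambda_k$ and $\theta_k$ are well defined and that $|v^*-\theta_k|\le\tau_k\omega$. It also shows that

$$v^*(s)-\theta_k(s)\ \text{ lies between }\ 0\ \text{ and }\ w^*(f_k(s),i)-\lambda_k(s). \tag{18}$$

The function $\lambda_k$ is Borel, because one-sided derivatives are limits of difference quotients. By Lemma 2.1 a, $C(x+h,\lambda_k(s))$ is a minimum over $[f_k(s),f_k(s)+h]$. So $\theta_k$ is Borel by Lemma 2.2.

*Evaluation.* Put

$$e=\frac{v^*-\theta_k}{\tau_k\omega},$$

so that $\|e\|\le1$. The operator $P$ in (15) has norm at most $\rho$. Since $w^*=K\theta_k+\tau_kK(\omega e)$,

$$\frac{w^*(f_k(s),i)-\lambda_k(s)}{\tau_k\,\omega(s)}=g(s)+Pe(s).$$

Thus (18) is exactly property (7). Theorem 3.2 gives the stated number of evaluations and the bound $\|z-e\|\le3/4$. Equivalently,

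$$|\hat v-v^*|\le\tau_{k+1}\omega .$$

*Monotone correction.* Since $v^*$ is increasing in $x$, one has $m^-\le v^*\le m^+$ at rational levels. Taking $r'=r$ in the definitions gives $m^+-m^-\le2\tau_{k+1}\omega$. So at rational levels the increasing function $(m^++m^-)/2$ is within $\tau_{k+1}\omega$ of $v^*$.

Now let $r\downarrow x$. The right-continuity of $v^*$ and the continuity of $\omega$ give (16) for $k+1$. The function $v_{k+1}$ is increasing and right-continuous in $x$. It is Borel, because only countable extrema were taken. Under Condition N, taking the positive part does not increase the error, since $v^*\ge0$. The induction is complete, and part b is proved.

*The cost of $f_k$.* Write $y=f_k(s)$, and let $y^*\in B(s)$ be optimal in (12). Since $y$ minimizes $c+W_k$ on $B(s)$, inequality (17) gives

$$c(s,y)+W^*(y,i)-V^*(s)\le\int_{y^*}^{y}(w^*-w_k)(r,i)\,dr\le\tau_k\,\omega(s)\,|B(s)|. \tag{19}$$

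Iterating (19) along the process controlled by $f_k$ yields

$$\mathrm E^{f_k}_s\Big[\sum_{t<n}\alpha^tc(s_t,y_t)+\alpha^nV^*(s_n)\Big]\le V^*(s)+\tau_kR(s).$$

Drop the nonnegative term $\alpha^nV^*(s_n)$ and let $n\to\infty$. This proves part c. □

**Proof of Corollary 4.1.** Here $R\le DH$. Hence

$$k=\Big\lceil\frac{\log(LDH/\varepsilon)}{\log(4/3)}\Big\rceil\le\frac{\log(2LDH/\varepsilon)}{\log(4/3)}$$

rounds suffice. Each uses at most $6\log(5H)$ evaluations, and $6/\log(4/3)<21$. □

**Proof of Theorem 4.2.** Consider Example 5.3. Assumption 4.1 holds because the cost is l.s.c. and inf-compact, the transition law is strongly continuous, and $f^0$ has finite cost. The cost has the form (4), and Condition L holds.

The function $V^*$ is decreasing, since a larger stock offers more choices. So the function minimized in (12) is strictly decreasing for $y\le0$, and one may take $B(x)=[\min\{x,0\},x]$. Using the same controls at two levels shows that $V^*$ is $H$-Lipschitz. Thus Assumption 4.3 holds with $\omega=1$, $\rho=\alpha$ and $L=H$.

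The stock never increases, so $R(x)\le Hx^+$. For $x\le H$, Theorem 4.1 c bounds the error by $H^3(3/4)^k$. This proves part b.

By Lemma 5.2 b, after $k\le H/16$ steps Howard's policy is $f^{z_k}$ with $0\le z_k\le k$. Since $V^*(\bar x)\le\Phi(\bar x)$, Lemma 5.2 a gives

$$V(f^{z_k},\bar x)-V^*(\bar x)\ge\Phi(H/16)-\Phi(\bar x)\ge\frac H2\Big(\frac H{16}-1\Big)\ge\frac{H^2}{64}.$$

Finally, $V^*(\bar x)\le\Phi(0)=\alpha H^2/2$. This proves part a. □

## 7. REMARKS ON THE AVERAGE COST

Let

$$J(\pi,s)=\limsup_{n\to\infty}\frac1n\,\mathrm E^\pi_s\sum_{t<n}c(s_t,y_t).$$

In the vanishing discount approach, $1-\alpha$ is taken proportional to the desired error. Since $H$ enters Theorem 4.1 through a logarithm, this choice adds little to the number of evaluations.

**Corollary 7.1.** Let $0<\varepsilon\le M$ and $\alpha=1-\varepsilon/(2M)$. Suppose that, for this $\alpha$, Assumptions 4.1–4.3 hold with $\omega=1$, $\rho=\alpha$ and $|B(s)|\le D$, where $LD\ge\varepsilon$. Suppose also that $\sup V^*-\inf V^*\le M$. Then at most

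$$21\,\log\frac{10M}\varepsilon\,\log\frac{3LD}\varepsilon$$

evaluations give a monotone stationary policy $f$ with $J(f,s)\le\inf_\pi J(\pi,s)+\varepsilon$ for all $s$.

Proof. Take the least $k$ with $\tau_kD\le\varepsilon/2$, and put $f=f_k$. The number of evaluations is counted as in Corollary 4.1.

Let $m=\inf V^*$ and $u=V^*-m$, so that $0\le u\le M$. By (12), every admissible $y$ satisfies

$$c(s,y)+\mathrm Eu(s'(y))\ge u(s)+(1-\alpha)m .$$

Since $u$ is bounded, summation gives $J(\pi,s)\ge(1-\alpha)m$ for every policy $\pi$. On the other hand, (19) gives

$$c(s,f(s))+\mathrm Eu(s'(f(s)))\le u(s)+(1-\alpha)m+\frac\varepsilon2+(1-\alpha)M .$$

Hence $J(f,s)\le(1-\alpha)m+\varepsilon$. □

**Remark 7.1.** If $M$ and $D$ do not depend on $\alpha$, and $L$ grows at most polynomially with $H$, then the bound is $O(\log^2(1/\varepsilon))$. Apart from the bound on the span of $V^*$, no ergodicity condition is used.

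## 8. CONCLUSIONS

For doubly monotone convex models with the a priori bounds of Assumption 4.3, the question raised in [9] has a two-part answer. Keeping Howard's algorithm among monotone policies does not remove its linear dependence on the horizon. Applying monotonicity to the marginal value does: the error bound contracts by a factor independent of the discount, and each contraction takes a logarithmic number of evaluations.

The results count evaluations and do not bound the work of discretizing each one. They also leave two cases open: costs that satisfy (3) but not (2), and models with several controlled variables. In both cases the error need not lie between the two quantities in Theorem 3.1 a, so a different argument would be required.

## REFERENCES

[1] D. P. Bertsekas and S. E. Shreve: Stochastic Optimal Control: The Discrete Time Case. Academic Press, New York 1978.

[2] L. D. Brown and R. Purves: Measurable selections of extrema. Ann. Statist. *1* (1973), 902–912.

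[3] S. Cen, C. Cheng, Y. Chen, Y. Wei, and Y. Chi: Fast global convergence of natural policy gradient methods with entropy regularization. Oper. Res. *70* (2022), 2563–2578.

[4] M. Chen and S. Mehrotra: Self-concordant tree and decomposition based interior point methods for stochastic convex optimization problem. Technical Report 2007-04, Northwestern University 2007.

[5] M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu: Matrix scaling and balancing via box constrained Newton's method and interior point methods. In: Proc. 58th IEEE Symposium on Foundations of Computer Science, 2017, pp. 902–913.

[6] W. J. Coleman: Solving the stochastic growth model by policy-function iteration. J. Bus. Econom. Statist. *8* (1990), 27–29.

[7] Y. Dong: Randomized optimal stopping problem in continuous time and reinforcement learning algorithm. SIAM J. Control Optim. *62* (2024), 1590–1614.

[8] R. M. Flores-Hernández: Monotone optimal policies in discounted Markov decision processes with transition probabilities independent of the current state: existence and approximation. Kybernetika *49* (2013), 705–719.

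[9] R. M. Flores-Hernández and R. Montes-de-Oca: Monotonicity of minimizers in optimization problems with applications to Markov control processes. Kybernetika *43* (2007), 347–368.

[10] O. Hernández-Lerma and J. B. Lasserre: Discrete-Time Markov Control Processes. Springer-Verlag, New York 1996.

[11] D. S. Hochbaum: An efficient algorithm for image segmentation, Markov random fields and related problems. J. ACM *48* (2001), 686–701.

[12] Y. T. Lee and A. Sidford: Path finding methods for linear programming. In: Proc. 55th IEEE Symposium on Foundations of Computer Science, 2014, pp. 424–433.

[13] Z. Li, C. Hu, Y. Wang, G. Zhan, J. Li, Y. Lyu, and S. E. Li: Bridging the gap between Newton–Raphson method and regularized policy iteration. arXiv:2310.07211.

[14] R. Mattila, C. R. Rojas, V. Krishnamurthy, and B. Wahlberg: Computing monotone policies for Markov decision processes: a nearly-isotonic penalty approach. arXiv:1704.00621.

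[15] M. L. Puterman: Markov Decision Processes: Discrete Stochastic Dynamic Programming. Wiley, New York 1994.

[16] M. S. Santos and J. Rust: Convergence properties of policy iteration. SIAM J. Control Optim. *42* (2004), 2094–2115.

[17] B. Scherrer: Improved and generalized upper bounds on the complexity of policy iteration. Math. Oper. Res. *41* (2016), 758–774.

[18] M. I. Taksar: Average optimal singular control and a related stopping problem. Math. Oper. Res. *10* (1985), 63–81.

[19] D. M. Topkis: Minimizing a submodular function on a lattice. Oper. Res. *26* (1978), 305–321.

[20] P. Zipkin: On the structure of lost-sales inventory models. Oper. Res. *56* (2008), 937–944.
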